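# A Staircase Bound for Online Rightsizing of Time-Limited Tasks with Unknown Ending Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rightsizing for time-limited tasks asks for a cheapest cluster that hosts tasks with $D$-dimensional demands, using $m$ node-types, over $T$ timeslots. Chakaravarthy et al. obtained an asymptotic ratio of $O(D\cdot\min(m,T))$. Their algorithm is in fact online: it places each task on arrival and never needs to know when the task will end. We study how far an algorithm of this kind can improve on their ratio.

For $m\ge2$, let $k$ be the least positive integer with $T\le m^k$, and put
$$R(m,T)=\max\big(T^{1/(k+1)},\ m^{(k-1)/k}\big).$$
We prove that if $D>2\min(k,\lceil\log_2m\rceil)$, then the best asymptotic competitive ratio is $D\cdot R(m,T)$, up to factors polylogarithmic in $mD$. The lower bound holds for randomized algorithms. The upper bound is deterministic and holds for every $D$. For $T\le m$, the right dependence on the timeline is $\sqrt T$, up to factors polylogarithmic in $m$, already with two resources. Up to such factors, $R(m,T)$ is also the optimal ratio for online load balancing on $m$ unrelated machines when job durations are unknown and at most $T$ timeslots.

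## I. Introduction

The nodes of an on-premise or edge cluster are paid for whether or not they are busy. Tasks that run at different times can share them, but good sharing depends on knowing which tasks will stay and which will leave. This paper measures the cost of not knowing.

**Rightsizing for Time-Limited Tasks.** Chakaravarthy et al. [1] introduced the problem TL-Rightsizing and a two-phase algorithm for it, PenaltyMap. The algorithm maps each task to the node-type on which its penalty is least. It then runs first-fit within each node-type, in order of starting timeslots. Call a task *small* if it needs at most half of each capacity of each node-type. When all tasks are small, they bound the cost by
$$\mathrm{cost}(\mathcal B)+2D\cdot\min(m,T)\cdot\mathrm{opt},\tag{1}$$
where $\mathrm{cost}(\mathcal B)$ is the cost of one node of every type. They indicate an extension to general tasks and ask for a better ratio.

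**Online Rightsizing.** The mapping phase of PenaltyMap reads only the demand of a task. Its fitting test need only be made at the current timeslot, because no task placed so far starts later. Thus PenaltyMap uses neither future arrivals nor ending times. We call such algorithms *online*, and we ask how much of (1) is unavoidable for them. Our lower bounds are unconditional. They do not apply to algorithms that read the ending times in advance, such as LP-map of [1].

**Prior Work.** We know of no earlier lower bound for online TL-Rightsizing that grows with $m$ or $T$. Two lines of work are close to it.

*Load balancing of temporary tasks:* Here $m$ machines are given, durations are unknown, and the maximum load is to be minimized. For restricted assignment the optimal ratio is $\Theta(\sqrt m)$ [2, 3]. For unrelated machines, Armon, Azar, Epstein and Regev [4] proved a lower bound of $\Omega(m/\log m)$. Ma and Plotkin [5] showed that a polynomial dependence on the maximum duration $T$ is unavoidable when there are enough machines. The best bounds in terms of $T$ that we know of follow from Azar, Buchbinder and Epshtein [6], by using a trivial duration prediction. They are an upper bound of $O(T\log(mT))$ and, for deterministic algorithms and $T\le m$, a lower bound of $\Omega(\sqrt T)$.

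*Online vector bin packing:* This is the case $m=T=1$. Azar, Cohen, Kamara and Shepherd [7] derived a nearly linear lower bound in $D$ from the online coloring bound of Halldórsson and Szegedy [8]. Balogh, Epstein and Levin [9] proved $\Omega(D/\log^2D)$ for the asymptotic ratio.

*Ideas we use:* The layers of our instances, and the cyclic shift between them, adapt the cyclic load transfer of [4]. Selecting machines by geometrically scaled coordinates is familiar from low-rank scheduling [10]. The gadget giving the factor $D$ adapts [7, 8, 9], with an addition that stops tasks of different timeslots from packing well together. Our algorithm uses exponential prices in the manner of [11] and raises capacities multiplicatively, as in online set cover [12]. Its main new ingredient is an accounting of departures on $k$ time scales.

**Our Contributions.** Let $k$ and $R=R(m,T)$ be as in the abstract, and let $\kappa=\min(k,\lceil\log_2m\rceil)$. As $T$ grows, $R$ alternately rises and stays flat:

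| $T$ | $[1,m]$ | $[m,m^{3/2}]$ | $[m^{3/2},m^2]$ | $[m^2,m^{8/3}]$ | $[m^{8/3},m^3]$ | $\cdots$ |
|---|---|---|---|---|---|---|
| $R$ | $T^{1/2}$ | $m^{1/2}$ | $T^{1/3}$ | $m^{2/3}$ | $T^{1/4}$ | $\cdots$ |

- If $D\ge2\kappa+1$, every randomized online algorithm has ratio $\Omega\big(DR/(\kappa^2\log^2(mD))\big)$. On instances with only small tasks its ratio is still $\Omega(R/\kappa^2)$ (Theorem 6).
- For every $D$, a deterministic online algorithm has cost $O(\kappa\log^2m)\cdot(\mathrm{cost}(\mathcal B)+DR\cdot\mathrm{opt})$ (Theorem 11).
- Two resources already force a ratio of $\frac14\sqrt{\min(m-1,T)}$ (Theorem 1). For $D=2$ and $T\le m^{3/2}$, this is tight up to a factor $O(\log^2m)$.
- Suppose $m$ and $D$ exceed $2\lceil\log_2(mD)\rceil$, and $T\ge(mD)^{\lceil\log_2(mD)\rceil}$. Then no online algorithm improves the ratio in (1) by more than a factor $O(\log^3(mD))$, even for small tasks (Theorem 6).
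- For unrelated machines with unknown durations of at most $T$ timeslots, the optimal ratio lies between $\Omega(R/\kappa^2)$ and $O(R\log m)$ (Theorem 12). Up to logarithms, this closes the gap between $\sqrt T$ and $T$ described above.

## II. Problem Definition and Modeling

**Problem Definition.** We follow the notation of [1]. Each of the $m\ge2$ node-types $B\in\mathcal B$ has a positive cost and positive capacities $\mathrm{cap}(B,d)$, $d\in[D]$. A task $u$ has demands $\mathrm{dem}(u,d)\ge0$ and fits in an empty node of some type. It is active during the timeslots $[s(u),e(u)]\subseteq[1,T]$, and we write $u\sim t$ if it is active at $t$. A solution purchases nodes and assigns every task to one node, so that no capacity is exceeded at any timeslot. The least total cost of a solution is $\mathrm{opt}$.

**Online Model.** The algorithm knows $\mathcal B$ and $T$. In timeslot $t$, the tasks with $s(u)=t$ arrive one by one and reveal their demands. Each must be placed at once and for good, in an existing node or a newly purchased one. At the end of the timeslot, the algorithm learns which tasks have ended.

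An algorithm has *ratio* $\rho$ if its expected cost on every task sequence is at most $\rho\cdot\mathrm{opt}+\gamma$. The term $\gamma$ may depend arbitrarily on $\mathcal B$ and $T$.

For each lower bound we fix $\mathcal B$ and $T$, and draw a random task sequence with a size parameter $N$. The sequence does not depend on the algorithm. We compare expected costs as $N\to\infty$, which eliminates $\gamma$. A lower bound persists when $D$, $m$ or $T$ is increased, since we can add unused resources, duplicate node-types and empty timeslots.

## III. Layered Instances

**Two Resources.** We begin with an example. Short tasks belong on a common node-type, where their space can be reused. Long tasks belong on specialized node-types. The algorithm cannot tell the two apart.

**Theorem 1.** *For $D\ge2$, every randomized online algorithm has ratio at least $\frac14\sqrt{\min(m-1,T)}$.*

*Proof.* Let $b=\min(m-1,T)$, and let $N$ be a multiple of $2^b$. The *root* node-type has capacity $(2^b,2^b)$ and cost $2^b\sqrt b$. For $a\in[b]$, node-type $a$ has capacity $(2^a,1)$ and cost $2^a$. Timeslot $a$ brings $N/2^a$ tasks of demand $(2^a,1)$. Each is independently *long* with probability $1/\sqrt b$, and then it ends at timeslot $b$. The others end at timeslot $a$.

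Offline, $N/2^b$ root nodes hold all the tasks that are not long. Each long task gets its own node of the matching type. Hence $\mathbb E[\mathrm{opt}]\le2N\sqrt b$.

Let $\phi_a$ be the expected fraction of the tasks of timeslot $a$ that the algorithm places in root nodes. The placement of a task is independent of whether it is long. So at timeslot $b$ the root nodes carry an expected demand of at least $N\sum_a\phi_a/\sqrt b$ on the first resource. Their expected cost is therefore at least $N\sum_a\phi_a$.

Let $N_a$ be the number of nodes of type $a$ purchased. Such a node holds one task at a time, so
$$\sum_{a'\ge a}\mathbb E[N_{a'}]\ge(1-\phi_a)N/2^a.$$
Multiplying by $2^a$ and summing over $a$ gives $2\sum_a2^a\,\mathbb E[N_a]\ge N\sum_a(1-\phi_a)$. The total expected cost is thus at least $Nb/2$. ∎

The general construction has several layers of specialized node-types. Fix positive integers $j,g,h,Q$ and an integer $\Lambda\ge2$. Put
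$$b=gh,\qquad C=b^{j/(j+1)},\qquad\beta=b/C,\qquad\text{so that }\beta^j=C.$$

**Timeline.** A *digit* is a pair $(y,z)\in[g]\times[h]$. The timeslots are the $T=b^j$ sequences $(a_1,\dots,a_j)$ of digits, in lexicographic order. For $0\le\ell\le j$, an *$\ell$-block* consists of the $b^{j-\ell}$ consecutive timeslots with given first $\ell$ digits.

**Node-Types.** Layer $0$ consists of the root. For $\ell\in[j]$, layer $\ell$ consists of the node-types $(\ell,y)$, $y\in[g]$. Let $m_\ell$ be the number of node-types in layer $\ell$. Each of them costs
$$c_\ell=\beta^{\ell-j}/m_\ell.$$
All costs lie in $[C^{-2},1]$, because $c_0=1/C$ and $c_\ell\ge\beta^{1-j}/b=C^{-2}$ for $\ell\ge1$.

There is one *counting* resource, and a pair of resources for each $(\ell,z)\in[j]\times[h]$. The root has capacity $Q$ on the counting resource. Node-type $(\ell,y)$ has capacity $(Q\Lambda^y,Q\Lambda^{-y})$ on each of the pairs $(\ell,1),\dots,(\ell,h)$. All other capacities equal $hQ\Lambda^g$.

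**Tasks.** Every timeslot $(a_1,\dots,a_j)$ brings $N$ tasks, each demanding $1$ of the counting resource. For each $\ell$, if $a_\ell=(y,z)$, the task demands $(\Lambda^y,\Lambda^{-y})$ on the pair $(\ell,z)$. Its other demands are zero. The task is *at home* on these $j$ node-types $(\ell,y)$ and on the root. It therefore has one home in each layer.

Each task independently draws a hidden *level* in $\{0,\dots,j\}$, with
$$\Pr[\text{level}\le\ell]=C^{\ell-j}.$$
Write $\pi_\ell=\Pr[\text{level}=\ell]$. A task of level $\ell$ ends at the last timeslot of the $\ell$-block in which it starts.

The capacities give three properties.

- **(P1)** A root node can hold any $Q$ tasks. A node of type $(\ell,y)$ can hold $Q$ tasks with $a_\ell=(y,z)$ for every $z\in[h]$ simultaneously.
- **(P2)** At any time, a node of layer $\ell$ holds at most $Q$ tasks that are at home in it and started in a given $\ell$-block.
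- **(P3)** At any time, a node holds at most $2hQ/\Lambda$ tasks that are not at home in it. Indeed, each of them takes at least a $\Lambda/Q$ fraction of one of the $2h$ resources of the node's layer.

## IV. Layered Instances: Analysis

We first bound the optimum from above and then bound the online cost from below. In one application, with $h=1$, we shall add *extra* resources that have capacity $1$ on every node-type. The extra demands will be independent of the levels. Both lemmas below allow for them.

A *bundle* is a set of at most $Q$ tasks with the same start and level, whose total demand on each extra resource is at most $1$.

**Lemma 2.** *Let $G>0$. Suppose that, with probability $1-o(1)$, the tasks of each start and each level $\ell$ can be split into at most $\pi_\ell N/G+o(N)$ bundles. On this event, $\beta^{j-\ell}N/(CG)+o(N)$ nodes of each node-type of each layer $\ell$ suffice. Consequently,*
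$$\mathbb E[\mathrm{opt}]\le\frac{(j+1)N}{CG}+o(N).$$

*Proof.* Send a task of level $\ell<j$ to its home in layer $\ell+1$. Send a task of level $j$ to the root. The latter tasks last one timeslot, so $N/G+o(N)$ root nodes suffice. This is the claimed number, as $\beta^j=C$.

Now let $\ell\ge1$. The tasks of level $\ell-1$ that start in one $(\ell-1)$-block all end with that block, so their nodes can be reused in the next one. Among these tasks, those with a given digit $a_\ell$ start in a single $\ell$-block. Up to $o(N)$, they form at most
$$b^{j-\ell}\,C^{\ell-1-j}\,N/G=\beta^{j-\ell}N/(CG)$$
bundles. By (P1), a node of type $(\ell,y)$ can take one bundle for each digit $(y,z)$. This proves the node counts.

Every layer therefore costs $N/(CG)+o(N)$. Since $\mathrm{opt}\le NT$ always holds, the exceptional event adds only $o(N)$ to the expectation. ∎

Let $S$ denote the cluster purchased by an online algorithm.

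**Lemma 3.** *Suppose that some of the tasks placed at home are declared* counted*, by a rule that uses only the history up to their placement. Suppose that no node of layer $\ell$ ever holds more than $K$ active counted tasks that started in the same $\ell$-block. If $Z$ is the expected number of counted tasks, then*
$$\mathbb E[\mathrm{cost}(S)]\ge\frac{Z}{KT}.$$

*Proof.* Let $N_B$ be the number of nodes of type $B$ in $S$. The tasks starting in an $\ell$-block $I$ have a common home $B(I)$ in layer $\ell$. Let $Z_I$ be the expected number of them that are placed on $B(I)$ and counted.

The level of a task is independent of the history up to its placement. If the level is at most $\ell$, the task is active at the last timeslot of $I$. Hence
$$\mathbb E[N_{B(I)}]\ge C^{\ell-j}Z_I/K.$$
Each node-type of layer $\ell$ equals $B(I)$ for exactly $b^\ell/m_\ell$ blocks $I$. Summing over the $\ell$-blocks,
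$$\frac{b^\ell}{m_\ell}\sum_{B\text{ in layer }\ell}\mathbb E[N_B]\ \ge\ \frac{C^{\ell-j}Z_\ell}{K},$$
where $Z_\ell$ is the expected number of counted tasks in layer $\ell$. Multiply by $\beta^{\ell-j}/b^\ell$ and use $\beta C=b$. The expected cost of layer $\ell$ is then at least $Z_\ell/(Kb^j)$. Summing over $\ell$ proves the lemma. ∎

### A. Small Tasks

**Lemma 4.** *With $jg+1$ node-types, $2jh+1$ resources and $(gh)^j$ timeslots, every randomized online algorithm has ratio at least $(gh)^{j/(j+1)}/(2j+2)$, even if all tasks are small.*

*Proof.* Take $\Lambda=\lceil2hC^2\rceil$ and $Q=2\Lambda^g$, with no extra resources. Every task is then small. By the law of large numbers, Lemma 2 applies with $G=Q$.

Count every task placed at home. By (P2), Lemma 3 applies with $K=Q$. The cluster has at most $C^2\,\mathrm{cost}(S)$ nodes. So by (P3), at most $Q\cdot\mathrm{cost}(S)$ tasks of any one timeslot are uncounted. Hence
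$$NT\le Z+TQ\,\mathbb E[\mathrm{cost}(S)]\le2TQ\,\mathbb E[\mathrm{cost}(S)].$$
The algorithm pays at least $N/(2Q)$ in expectation, against $(j+1)N/(CQ)+o(N)$ offline. ∎

Only the ending times are random here. The bound therefore holds even if all demands and starting times are announced in advance.

### B. General Tasks

We next make the algorithm lose in the placement phase as well, so that the two losses multiply.

**Lemma 5.** *Let $f\ge1$ be an integer, $C=g^{j/(j+1)}$ and $r=\lceil\log_2(2C^2f(f+1))\rceil$. With $jg+1$ node-types, $2j+1+2f$ resources and $g^j$ timeslots, every randomized online algorithm has ratio at least*
$$\frac{Cf}{128\,r^2\,(j+1)}.$$

*Proof.* Take $h=1$, $Q=f$ and $\Lambda=2f+1$. By (P3), tasks can be placed only at home. Add extra resources $(i,0)$ and $(i,1)$ for $i\in[f]$. Let $N$ be a multiple of $f$. The tasks of a timeslot arrive in batches $1,\dots,f$, each of $N/f$ tasks.

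In every timeslot and for every $i\in[f]$, draw a bit $\xi_i$, a string $\sigma_i\in\{0,1\}^{8r}$ and a position $x_i\in[8r]$, all uniformly and independently. A task of batch $i$ has the following nonzero extra demands:

- $1$ on $(i,\xi_i)$, which we call its *own* resource;
- $1/f$ on $(i',1-\xi_{i'})$, for every $i'\in[f]$;
- $1/f$ on $(i',\xi_{i'})$, for every $i'<i$ with $\sigma_i(x_{i'})\ne\sigma_{i'}(x_{i'})$.

*The optimum.* Give batch $i$ the color $(x_i,\sigma_i(x_i))$. There are $16r$ colors. Two batches of the same timeslot and color demand nothing of each other's own resource. So we get a bundle by taking at most one task of a given level from each batch of a color. With probability $1-o(1)$, every batch has $\pi_\ell N/f+o(N)$ tasks of level $\ell$. Thus Lemma 2 applies with $G=f/(16r)$.

*The algorithm.* Count a task if its node holds at most $3r$ active tasks just after it is placed. Lemma 3 applies with $K=3r$, because among $3r+1$ tasks active together in a node, the last one placed is uncounted.

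Fix a timeslot and an index $\nu$. We claim that the $\nu$-th node purchased receives an uncounted task in this timeslot with probability at most $(f+1)2^{-r}$. Condition on the history before the arrivals of the timeslot.

Suppose first that the node holds at least $r$ active tasks. Their own resources are distinct and full. Every new task has positive demand on all the resources $(i,1-\xi_i)$. So the node can accept a new task only if $r$ given resources are all of the form $(i,\xi_i)$. This has probability at most $2^{-r}$.

Otherwise, the node must receive more than $2r$ tasks in this timeslot, and they must come from distinct batches. The demands of batches $1,\dots,i$ do not depend on $x_i$, so we may draw $x_i$ after batch $i$ is placed. Consider the positions of the first $2r$ batches that enter the node.

- If they take fewer than $r$ distinct values, then at least $r$ of the $2r$ draws each hit a set of fewer than $r$ earlier values. This has probability at most $\binom{2r}{r}8^{-r}\le2^{-r}$.
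- If they take at least $r$ distinct values, then a later batch $i$ can enter only if its fresh string $\sigma_i$ has prescribed bits in $r$ positions. This happens for some $i$ with probability at most $f2^{-r}$.

The claim follows.

A node receives at most $f$ tasks per timeslot. So in one timeslot, the first $\lfloor C^2N\rfloor$ nodes receive at most $C^2Nf(f+1)2^{-r}\le N/2$ uncounted tasks in expectation. If any further node is purchased, then $\mathrm{cost}(S)\ge N$. The further nodes therefore receive at most $\mathrm{cost}(S)$ tasks per timeslot. Together with Lemma 3, this gives
$$N\le N/2+\mathbb E[\mathrm{cost}(S)]+3r\,\mathbb E[\mathrm{cost}(S)].$$
The algorithm pays at least $N/(8r)$ in expectation, against $16r(j+1)N/(Cf)+o(N)$ offline. ∎

### C. Choice of Parameters

**Theorem 6.** *Every randomized online algorithm satisfies the following.*

*(a) If $D\ge2\kappa+1$, its ratio is $\Omega(R/\kappa^2)$, even on instances with only small tasks.*

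*(b) If $D\ge2\kappa+1$, its ratio on general instances is $\Omega\big(DR/(\kappa^2\log^2(mD))\big)$.*

*(c) Let $J=\lceil\log_2(mD)\rceil$. If $\min(m,D)>2J$ and $T\ge(mD)^J$, its ratio is $\Omega(Dm/J^3)$, even on instances with only small tasks.*

*Proof.* We first find $j\le\kappa$ with
$$\min\big(T^{1/(j+1)},\,m^{j/(j+1)}\big)\ge R/2.$$

- If $\kappa<k$, take $j=\kappa$. Then $T>m^j$ and $m^{j/(j+1)}\ge m/2\ge R/2$.
- If $\kappa=k$ and $R=T^{1/(k+1)}$, take $j=k$.
- Otherwise $k\ge2$ and $R=m^{(k-1)/k}$. Take $j=k-1$, for which $T>m^j$.

Let $g=\lfloor\min(T^{1/j},(m-1)/j)\rfloor$. Since $j\le\lceil\log_2m\rceil\le m-1$, we have $g\ge1$, and hence $g\ge\min(T^{1/j},m)/(4j)$. Thus
$$jg+1\le m,\qquad g^j\le T,\qquad g^{j/(j+1)}\ge R/(8\kappa).\tag{2}$$

Lemma 4 with $h=1$ gives (a). If $D<4\kappa+4$, then $D=O(\log m)$, and (b) follows from (a). Otherwise, Lemma 5 with $f=\lfloor(D-2\kappa-1)/2\rfloor\ge D/4$ gives (b).

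For (c), apply Lemma 4 with $j=J$, $g=\lfloor(m-1)/J\rfloor$ and $h=\lfloor(D-1)/(2J)\rfloor$. Here $mD/(32J^2)\le gh\le mD$, and so $(gh)^{J/(J+1)}\ge gh/2$. ∎

## V. Price-Based Mapping

We now match Theorem 6(b) up to polylogarithmic factors. We keep the two phases of [1], but multiply the penalties by prices that respond to the load. The auxiliary parameters of this section are defined afresh.

### A. Placement Phase and Linear Program

As in [1], let $h_{\max}(u|B)=\max_d\mathrm{dem}(u,d)/\mathrm{cap}(B,d)$ be the *height* of $u$ on $B$. Define the penalty $p(u|B)=\mathrm{cost}(B)\,h_{\max}(u|B)$ if the height is at most $1$, and $p(u|B)=\infty$ otherwise. Given a mapping, let $\mathrm{peak}(B)$ be the maximum over time of the total penalty of the active tasks mapped to $B$. The next lemma is the usual first-fit bound for dynamic bin packing (cf. [13]).

**Lemma 7.** *Any online mapping extends to an online solution of cost at most $\mathrm{cost}(\mathcal B)+4\sum_B\mathrm{peak}(B)$.*

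*Proof.* For each $B$, use one class of nodes for the tasks of height above $1/2$ and another class for the rest. In each class run first-fit, keeping the total active height in a node at most $1$. When a node is purchased, every older node of its class carries height above $1/2$. In the first class, so does the new node. Hence at most $1+4\,\mathrm{peak}(B)/\mathrm{cost}(B)$ nodes of type $B$ are purchased. ∎

Consider the following scalar form of the linear program of [1]. It has a variable $x(u,B)\ge0$ for each pair of finite penalty:
$$\min\sum_Bo_B\quad\text{s.t.}\quad\sum_Bx(u,B)=1\ \ \forall u,\qquad\sum_{u\sim t}x(u,B)\,p(u|B)\le o_B\ \ \forall B,t.$$
The tasks active together in a feasible node have total height at most $D$. So the LP value is at most $D\cdot\mathrm{opt}$.

Until Theorem 11, assume that the costs are scaled so that the LP value is at most $1$. For the analysis, fix an optimal LP solution and write $q(u,B)=x(u,B)p(u|B)$, with $q=0$ on the omitted pairs. Call a task *present* from its placement until its departure. Then
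$$\sum_Bo_B\le1,\qquad\sum_{u\in U}q(u,B)\le o_B\quad\text{for every set $U$ of simultaneously present tasks.}\tag{3}$$

### B. Mapping Phase

Set
$$C=4R,\qquad\delta=\frac1{4C},\qquad\theta_{-1}=\theta_0=0,\qquad\theta_i=\frac1C\Big(\frac{4m}{C}\Big)^{i-1}\quad(1\le i\le k-1).$$
We have $4\le C\le4m$ and $C^k\ge4(4m)^{k-1}$. It follows that
$$T\le(C/4)^{k+1},\qquad m\theta_{k-1}\le\frac C{16},\qquad\text{and for }i\ge1:\quad\theta_i\ge\frac1C,\quad\frac{m\theta_{i-1}}C\le\frac{\theta_i}4.\tag{4}$$

The tasks mapped to a node-type are grouped into *pools*. Exactly one pool of each node-type is *open*. A pool $P$ has a node-type $B(P)$, a fixed size, and a *bill* that starts at zero. To *close* a pool is to stop adding tasks to it and to open an empty pool of the same node-type and twice the size.

Each task gets a fixed *charge* $c(u)$ on arrival. Later it may become *$i$-marked*, separately for each scale $i\in\{0,\dots,k-1\}$. Let $W(P)$ be the total charge of the present tasks of $P$. Let $F_i(P)$ be the part of $W(P)$ due to tasks that are not yet $i$-marked.

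> **Algorithm PriceMap**
>
> Open one pool of size $C/m$ for every node-type.
>
> **When a task $u$ arrives:**
> 1. For each $B$, with open pool $P$, let $\mathrm{price}(B)=\delta+W(P)/\mathrm{size}(P)$.
> 2. Let $c(u)=\min_Bp(u|B)\cdot\mathrm{price}(B)$. Add $u$ to the open pool of a minimizer.
> 3. If this pool now has $W(P)>\mathrm{size}(P)$, close it.
> 4. For $i=1,\dots,k-1$: if some pool, open or closed, has $F_i(P)\ge\theta_i$, hold an $i$-checkpoint.
>
> **At the end of each timeslot, before the departures:** hold a $0$-checkpoint.
>
> **An $i$-checkpoint:**
> 1. Add $C^{\,i+1-k}\big(F_i(P)+W(P)/C\big)$ to the bill of every open pool $P$.
> 2. Make every present task $i$-marked.
> 3. Close every open pool whose bill exceeds its size.

A task can be driven away from its LP node-type by a high price that later disappears. The checkpoints measure how much of this can happen on each time scale. The bills then enlarge the pools responsible, which is needed because the values $o_B$ are unknown.

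### C. Analysis

A minimum is at most an average, so the prices at the arrival of $u$ satisfy
$$c(u)\le\sum_Bq(u,B)\cdot\mathrm{price}(B).\tag{5}$$
By step 3, these prices are at most $1+\delta\le2$. By (3) and (5), the total charge of the present tasks is therefore always at most $2$.

We shall also use the following property. For $i\ge1$ it follows from step 4. For $i=0$ it holds because every task becomes $0$-marked.

**(M)** At any moment, the present tasks of a pool that never become $i$-marked have total charge at most $\theta_i$.

**Lemma 8.** *Suppose that every task of a pool $P$ has penalty at most $\bar p$ and joined $P$ at a price of at most $w$. Then the present tasks of $P$ always have total penalty at most $(\mathrm{size}(P)+\bar p)(1+\ln(w/\delta))$.*

*Proof.* Let $u_1,\dots,u_n$ be the present tasks in order of arrival, with penalties $p_1,\dots,p_n$. Put
$$y_a=\delta+\frac{c(u_1)+\dots+c(u_a)}{\mathrm{size}(P)}.$$
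When $u_a$ arrived, $u_1,\dots,u_{a-1}$ were present, so the price was at least $y_{a-1}$. Hence $y_a\ge y_{a-1}(1+p_a/\mathrm{size}(P))$, and $y_{n-1}\le w$. Using $\ln(1+x)\ge x/(1+x)$, we get
$$\sum_{a<n}p_a\le(\mathrm{size}(P)+\bar p)\ln(w/\delta).$$
Finally, $p_n\le\bar p$. ∎

It remains to bound the sizes of the pools. Let $L$ be the largest number of pools opened for any one node-type, so that $\sum_Po_{B(P)}\le L$. Let $Y_i$ be the total charge of all tasks that ever become $i$-marked. Let $n_i$ be the number of $i$-checkpoints. Then $n_0=T$, and $n_i\theta_i\le Y_i$ for $i\ge1$.

**Lemma 9.** *$Y_i\le5LC^{k-i}$ for $0\le i\le k-1$.*

*Proof.* Sum (5) over the tasks that become $i$-marked. Consider a term $(u,B)$ of this sum. Let $P$ be the pool of $B$ that was open when $u$ arrived. Let $\tau$ be the checkpoint at which $u$ first becomes $i$-marked.

Suppose that $P$ is closed by the end of $\tau$. Then $u$ is present when $P$ is closed. By (3), the terms of this kind with a given $P$ sum to at most $2o_{B(P)}$. In total they contribute at most $2L$.

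In every other term, $P$ is still open after $\tau$. A task present in $P$ at the arrival of $u$ is either still present at $\tau$ or departs before $\tau$. By (M), the value of $W(P)$ at the arrival of $u$ is at most
$$\theta_{i-1}+W_\tau(P)+\sum_vc(v).\tag{6}$$
Here $W_\tau(P)$ is the value at $\tau$. The sum ranges over the $(i-1)$-marked tasks $v$ of $P$ that depart between the arrival of $u$ and $\tau$. For $i=0$, nothing departs in this period and the sum is empty. Substituting (6) into the price yields three contributions.

*The constant part.* We have $\delta+\theta_{i-1}/\mathrm{size}(P)\le\delta+m\theta_{i-1}/C$. The tasks marked at one checkpoint are simultaneously present. By (3), this part contributes at most $n_i(\delta+m\theta_{i-1}/C)$.

*The charge that stays.* For fixed $P$ and $\tau$, (3) bounds the contribution by $o_{B(P)}W_\tau(P)/\mathrm{size}(P)$. The checkpoint $\tau$ adds at least $C^{i-k}W_\tau(P)$ to the bill of $P$. After every checkpoint that $P$ survives, its bill is at most $\mathrm{size}(P)$. Summing over $\tau$ therefore gives at most $o_{B(P)}C^{k-i}$. Summing over $P$ gives at most $LC^{k-i}$.

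*The charge that departs.* Fix a task $v$ of $P$. Every $u$ for which $v$ occurs in (6) is present when $v$ departs. By (3), $v$ contributes at most $o_{B(P)}c(v)/\mathrm{size}(P)$. If $v$ occurs at all, then $P$ survived the checkpoint at which $v$ first became $(i-1)$-marked. At that checkpoint, $v$ added $C^{i-k}c(v)$ to the bill through $F_{i-1}(P)$. As before, the total is at most $LC^{k-i}$.

Altogether,
$$Y_i\le n_i\Big(\delta+\frac{m\theta_{i-1}}C\Big)+2L+2LC^{k-i}.$$
For $i\ge1$, (4) bounds the first term by $n_i\theta_i/2\le Y_i/2$. For $i=0$, the first term is $T\delta\le C^k/4$. Since $C^{k-i}\ge4$, the lemma follows in both cases. ∎

**Lemma 10.** *The pools have total size at most $43kLC$, and $L=O(\log(km))$.*

*Proof.* The total present charge is at most $2$. So the $i$-checkpoints bill at most $C^{i+1-k}(Y_i+2n_i/C)$ in total. By (4), we have $n_i/C\le Y_i$ for $i\ge1$, and $n_0/C\le C^k$. By Lemma 9, each scale therefore bills at most $15LC$. Thus the pools closed at checkpoints have total size at most $15kLC$.

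Consider a pool closed in step 3 of an arrival. By (M), its size is at most $\theta_{k-1}$ plus the charge of its tasks that ever become $(k-1)$-marked. Such pools have total size at most
$$mL\theta_{k-1}+Y_{k-1}\le6LC.$$

Every pool is either initial or the successor of a closed pool of half its size. So the total size is at most $C+2\cdot21kLC\le43kLC$. Some pool has size $2^{L-1}C/m$. Hence $2^L/L\le86km$, which gives the bound on $L$. ∎

**Theorem 11.** *For all $D\ge1$, $m\ge2$ and $T\ge1$, there is a deterministic online algorithm of cost*
$$O(\kappa\log^2m)\cdot\big(\mathrm{cost}(\mathcal B)+D\cdot R(m,T)\cdot\mathrm{opt}\big).$$

*Proof.* If $k>\kappa$, then $R\ge m/2$. In this case, map every task to a node-type of least penalty, as in [1]. Each $\mathrm{peak}(B)$ is then at most the LP value, and Lemma 7 gives the result.

Now let $k=\kappa$. Suppose that a bound $\Gamma$ on the LP value is known. Run PriceMap with all costs divided by $\Gamma$. Apply Lemma 8 with $\bar p=\mathrm{cost}(B)/\Gamma$ and $w=2$, and sum over the pools using Lemma 10. In the original units,
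$$\sum_B\mathrm{peak}(B)=O(k\log^2m)\cdot\big(C\,\Gamma+\mathrm{cost}(\mathcal B)\big).\tag{7}$$

We remove the need to know $\Gamma$ by doubling. Let $\Gamma_a=2^a\,\mathrm{cost}(\mathcal B)/C$ for $a\ge0$, and keep a separate copy of PriceMap for each $\Gamma_a$. When a task arrives, solve the LP for all tasks seen so far, including the new one, with their spans cut at the current timeslot. Give the task to the copy with the least $\Gamma_a$ that is at least this value.

Fix a copy that is used, and cut the spans of its tasks at the timeslot of its last arrival. This changes neither its mapping nor its peaks. The cut instance has LP value at most $\Gamma_a$. So by (7), the peaks of this copy sum to $O(k\log^2m)\cdot C\,\Gamma_a$.

These bounds form a geometric series. The largest $\Gamma_a$ used is at most $\max(\Gamma_0,\,2D\cdot\mathrm{opt})$. Lemma 7, applied to the combined mapping, completes the proof. ∎

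## VI. Load Balancing on Unrelated Machines

In this problem there are $m$ fixed machines, and each job has an arbitrary size on each machine. Jobs arrive and depart as in Section II. The timeline is arbitrary, but every job is active for at most $T$ timeslots, where $T$ is known. The cost is the maximum load over all machines and timeslots.

**Theorem 12.** *For this problem, a deterministic online algorithm has ratio $O(R\log m)$, and every randomized online algorithm has ratio $\Omega(R/\kappa^2)$.*

*Proof. Lower bound.* Use the layered instance with $h=1$ and with $j,g$ as in (2). The machines are the node-types. A job has size $\beta^{\ell-j}$ on its home in layer $\ell$, and infinite size away from its homes. Regard each machine as a supply of nodes that hold one job each, so that $N_B$ is the peak number of jobs on $B$.

Lemma 2 with $Q=G=1$ shows that the expected optimal load is at most $N/g^{j/(j+1)}+o(N)$. Lemma 3 with $K=1$ and all jobs counted gives $\sum_B\mathrm{cost}(B)\,\mathbb E[N_B]\ge N$. The left side is the sum, over the $j+1$ layers, of the average expected peak load in the layer. So the expected maximum load is at least $N/(j+1)$, and (2) gives the bound.

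*Upper bound.* Cut the timeline into windows of $T$ timeslots, and treat the jobs starting in each window separately. Jobs from at most two windows are active together, and the load from a window only decreases after the window ends. So we may assume a timeline of $T$ timeslots. By doubling, we may also assume that the optimum is known within a factor of $2$. Scale the known upper bound to $1/m$, and replace all sizes above $1/m$ by $\infty$. Taking the sizes as penalties, (3) holds with $o_B=1/m$.

Run only steps 1 and 2 of PriceMap, with $C=4R$. Each machine thus keeps a single pool of size $C/m$. Let $\Phi$ be the maximum total charge ever present, and put $H=\Phi+C\delta=\Phi+1/4$. For the analysis only, define checkpoints and marks as before, with thresholds $4H\theta_i$ in place of $\theta_i$.

Repeat the proof of Lemma 9. No pool is closed, and $o_{B(P)}/\mathrm{size}(P)=1/C$. The three contributions are therefore at most
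$$n_i\Big(\delta+\frac{4Hm\theta_{i-1}}C\Big),\qquad\frac{n_i\Phi}C,\qquad\frac{Y_{i-1}}C,$$
where $Y_{-1}=0$. For $i=0$ this gives $Y_0\le TH/C$. For $i\ge1$, (4) bounds the sum of the first two by $2Hn_i\theta_i\le Y_i/2$, so $Y_i\le2Y_{i-1}/C$. Hence
$$Y_{k-1}\le2^{k-1}TH/C^k\le CH/16.$$
By (3), (5) and (M), with maxima taken over time,
$$\Phi\le\delta+\frac1C\sum_P\max W(P)\le\delta+\frac{4Hm\theta_{k-1}+Y_{k-1}}C\le\delta+\frac H2.$$
It follows that $\Phi\le1$. Every price is then at most $\delta+m/C=(4m+1)\delta$. By Lemma 8 with $\bar p=1/m$, every load is $O(C\log m)/m$. ∎

## VII. Conclusions

For online algorithms, the factor $\min(m,T)$ in the bound of [1] can be replaced by $R(m,T)$, at a polylogarithmic loss. When $D\ge2\kappa+1$, the resulting ratio is optimal up to polylogarithmic factors.

Three questions remain. First, for a fixed $D\ge2$ and unbounded $T$, our constructions give only $\Omega(m^{j/(j+1)})$ with $j=\max(1,\lfloor(D-1)/2\rfloor)$, and we do not know the true exponent. Second, our instances use capacities that span an exponential range, and node-types of similar capacities may admit better ratios. Third, the polylogarithmic gaps between our bounds are open.
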